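# The best level accuracy of efficient tests with mixing data, attained from split sample means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split sample mean empirical likelihood (SSMEL) reduces a massive sample to $K$ block means. We determine how accurately an asymptotically efficient test of a fixed number of moment conditions can hold its level, and show that block means suffice to reach this limit. The data are $\beta$-mixing with nondegenerate long-run covariance. Neither stationarity nor Cramér's condition is assumed. Suppose that the tails decay like $t^{-q}$ and the mixing coefficients like $j^{-a}$, with $\nu=q(a+1)/(a+q)>2$. Then, up to an arbitrarily slowly growing factor, the smallest worst-case level error is $n^{1-\nu/2}$ for one-sided tests and $n^{2-\nu}$ for two-sided tests. For exponential-type decay with exponents satisfying $1/\gamma=1/\gamma_1+1/\gamma_2>1$, minus the logarithm of the error has order $n^{\gamma/2}$ in the same sense. The lower bounds cover tests that use the full sample. The upper bounds are attained by explicit randomized tests of clipped block means, with a clipping level that depends on the class of laws. Under the polynomial conditions, the SSMEL ratio of the clipped means, with a corrected and slightly randomized critical value, attains the two-sided rate up to a factor $n^{\epsilon}$.

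## 1. Introduction

Very large datasets are usually recorded over time and stored in consecutive pieces. Their observations are dependent, their distribution drifts, and many variables are discrete. An analyst would like to summarize each piece by a few numbers and still obtain tests with the right level and full power.

Empirical likelihood is attractive for this purpose because it is self-studentizing (Owen, 1988; Qin and Lawless, 1994). Versions for massive data were given by Jaeger and Lazar (2020) and Ma, Wang and Zhou (2020). Liu, Chen and Yang (2023) proposed the SSMEL, which applies empirical likelihood to $K$ subset means of the estimating function; see also Wang and Xiong (2025). Their theory concerns independent data and gives no rate for the level error. In one of their simulations, a nominal 5% test has size 0.676 for $K=10$ and 0.052 for $K=100$. This raises two questions. How accurate can a test based on block means be? Could a test based on the full sample be more accurate?

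For independent data satisfying Cramér's condition, Bartlett correction gives error $O(n^{-2})$ (DiCiccio, Hall and Romano, 1991), and bootstrap iteration gives higher orders (Hall and Martin, 1988). Without control of the tails no useful test exists (Bahadur and Savage, 1956). The closest work to ours is Hall and Jing (1995). They study the best uniform coverage accuracy for independent data, with order $n^{-1/2}$ under three moments and $n^{-1}$ for smooth laws with four moments, and indicate extensions to higher orders.

The known rates for dependent data concern particular procedures. Bartlett-corrected blockwise empirical likelihood has error $O(n^{-5/6})$ (Kitamura, 1997). The block bootstrap gives about $n^{-3/4}$ for one-sided tests and $n^{-5/4}$ for symmetric tests (Götze and Künsch, 1996; Härdle, Horowitz and Kreiss, 2003). Fixed-smoothing and batching methods give about $n^{-1}$ at a cost in power (Jansson, 2004; He and Lam, 2021). Lazarus, Lewis and Stock (2021) describe this trade-off for kernel and series tests.

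We find the optimal rate over all efficient tests, for $\beta$-mixing data in fixed dimension. First, we prove a lower bound. It is governed by the largest probability that the assumptions allow for a burst of observations with sum of order $\sqrt n$. The error of an efficient one-sided test is at least of the order of this probability, and that of a two-sided test at least of the order of its square. Second, randomized tests of clipped block means attain both rates, up to an arbitrarily slowly growing factor (in the exponent, when the rate is exponential). Under polynomial tail and mixing conditions, $n^\kappa$ blocks suffice for any small $\kappa>0$. Finally, under the polynomial conditions, the SSMEL ratio itself can be calibrated to nearly this accuracy, and the upper bounds extend to smooth functions of means.

Several ingredients are classical. Deleting a dependency neighbourhood is the device of Stein (1972), and our proof of asymptotic normality follows Tikhomirov (1980). Leave-one-out sums as unbiased estimators of zero go back to Hoeffding (1977), and Zhu and Duchi (2026) use a leave-one-out duality for finite-sample tests of a mean. Barbour (1986) and Rinott and Rotar (2003) iterate Stein's equation to obtain expansions. Here we use the deleted sum as the test itself, with the studentizing matrix included in the deletion.

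Section 2 constructs the tests and Section 3 states the results. Section 4 describes the computation and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

Let $x_1,\dots,x_n$ be observations and let $g(x,\theta)\in\mathbb R^r$ be an estimating function, with $r$ fixed. Put $g_i=g(x_i,\theta_0)$. Under $H_0:\theta=\theta_0$ we have $\mathbb Eg_i=0$ for every $i$. A test is a function $\psi$ of the data with values in $[0,1]$, giving the probability of rejection. The level $\alpha\in(0,1)$ is fixed, $|\cdot|$ is the Euclidean or Frobenius norm, and $Y\sim N(0,I_r)$.

### 2.1. Split sample mean empirical likelihood

Divide the sample into $K$ consecutive blocks $I_1,\dots,I_K$ of length $m=n/K$. We always have $K\le\sqrt n$, so divisibility can be arranged by dropping $O(\sqrt n)$ final observations, which affects none of the results. Define

$$U_k=n^{-1/2}\sum_{i\in I_k}g_i,\qquad W(U)=2\sup_\lambda\sum_{k=1}^K\log(1+\lambda^TU_k).$$

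Since $W$ is scale invariant, $W(U)$ is the quantity $2\ell_S(\theta_0)$ of Liu, Chen and Yang (2023). It is their test statistic when the model is just identified.

### 2.2. Calibration by deleting neighbours

For $0<\tau\le1$, let $V_k=U_k\min(1,\tau/|U_k|)$, and put $V_k=0$ for $k\notin\{1,\dots,K\}$. For any array $V$, write

$$u=\sum_kV_k,\qquad S_0=\sum_kV_kV_k^T,\qquad S=\sum_{|j-k|\le1}V_jV_k^T.$$

Let $V^{(k)}$ be the array with $V_{k-1},V_k,V_{k+1}$ set to zero, and let $V^{(j,k)}=(V^{(j)})^{(k)}$. Define

$$\mathcal DH(V)=\sum_kV_k^TH(V^{(k)}),\qquad \mathcal AH(u,S)=u^TH-\operatorname{tr}(S\nabla_uH).$$

The first operator acts on $\mathbb R^r$-valued functions of the array, and the second on $\mathbb R^r$-valued functions of $(u,S)$. Both act on matrix-valued functions row by row. In particular,

$$\mathcal D^2G(V)=\sum_{|j-k|\ge2}V_j^TG(V^{(j,k)})V_k .$$

The factors in each summand are almost independent, so these sums have very small expectations. At the same time, $\mathcal D$ is pointwise close to the Gaussian Stein operator $\mathcal A$.

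We use the index $l=1$ for one-sided tests, in which case $r=1$, and $l=2$ for two-sided tests. A *target* is a function $\tilde f(t)=f(t)$ for $l=1$, or $\tilde f(t)=f(|t|^2)$ for $l=2$, such that:

- $f$ is $C^\infty$ and $f'$ has compact support;
- $\eta\le f\le1-\eta$ for some $\eta>0$;
- $\mathbb E\tilde f(Y)=\alpha$.

For $l=1$, put

$$v_1(t)=e^{t^2/2}\int_t^\infty\{f(z)-\alpha\}e^{-z^2/2}dz,\qquad G_1(u,S)=S^{-1/2}v_1(S^{-1/2}u).$$

For $l=2$, put

$$v(x)=\tfrac12x^{-r/2}e^{x/2}\int_x^\infty\{f(z)-\alpha\}z^{r/2-1}e^{-z/2}dz,$$

$$v_2(x)=\tfrac12\int_0^\infty v(x+z)e^{-z/2}dz,\qquad G_2(u,S)=v_2(u^TS^{-1}u)\,S^{-1}.$$

Differentiation gives $tv_1-v_1'=f-\alpha$, $v_2-2v_2'=v$ and $(x-r)v-2xv'=f-\alpha$. Hence $\mathcal AG_2=v(u^TS^{-1}u)S^{-1}u$, and in both cases

$$\mathcal A^lG_l=\tilde f(S^{-1/2}u)-\alpha. \tag{1}$$

Our test is

$$\psi_{f,\tau}=\min\bigl\{1,\max\{0,\ \alpha+\mathcal D^lG_l(V)\}\bigr\}. \tag{2}$$

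We set $\psi_{f,\tau}=1$ if a matrix $S$ needed in (2) is not positive definite.

## 3. Asymptotic properties

Let $\beta(j)$ be the supremum over $i$ of the total variation distance between the joint law of $(g_1,\dots,g_i)$ and $(g_{i+j},\dots,g_n)$ and the product of their laws. Fix a constant $M\ge1$.

**Assumption 1.** $\mathbb Eg_i=0$ for all $i$, and $\Omega_n=\operatorname{Var}(n^{-1/2}\sum_ig_i)\ge I/M$.

**Assumption 2.** For all $i$, $t>0$ and $j\ge1$, $\mathbb P(|g_i|>t)\le Mt^{-q}$ and $\beta(j)\le Mj^{-a}$, where $a,q>0$ and

$$\nu=\frac{1+1/a}{1/a+1/q}\in(2,\infty).$$

We allow $q=\infty$, meaning $|g_i|\le M$, or $a=\infty$, meaning independence. Write $\varepsilon_n=n^{1-\nu/2}$.

**Assumption 3.** For all $i$, $t>0$ and $j\ge1$, $\mathbb P(|g_i|>t)\le M\exp(-t^{\gamma_2}/M)$ and $\beta(j)\le M\exp(-j^{\gamma_1}/M)$, where $\gamma_1,\gamma_2\in(0,\infty)$ and $1/\gamma=1/\gamma_1+1/\gamma_2>1$.

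**Assumption 4.** $K\le\sqrt n$. Under Assumption 2, $n^\kappa\le K\le n^{1-(\nu+1)/(a+3)}$ for some $\kappa>0$. Under Assumption 3, $K\ge n^{\gamma/2}$.

**Remark 1.** Assumptions 2 and 3 are alternatives. Neither requires stationarity or smoothness of the law. Since $\nu\le a+1$, Assumption 4 allows $K\asymp n^\kappa$ for every small $\kappa>0$ in the polynomial case.

Let $\mathcal P_n$ be the class of laws satisfying Assumption 1 and the chosen one of Assumptions 2 and 3. Define

$$\operatorname{Err}(\psi)=\sup_{P\in\mathcal P_n}|\mathbb E_P\psi-\alpha|.$$

A *local alternative* has the form $g_i=g_i^0+h/\sqrt n$, where the law of $(g_i^0)$ is in $\mathcal P_n$. Limits under local alternatives are uniform over $\mathcal P_n$ and over bounded sets of $h$.

We call a sequence of tests *efficient* if its local power differs by $o(1)$ from that of the usual test with $\Omega_n$ known. This power is $\mathbb P(Y+\Omega_n^{-1/2}h>z_{1-\alpha})$ for $l=1$, and $\mathbb P(|Y+\Omega_n^{-1/2}h|^2>\chi^2_{r,1-\alpha})$ for $l=2$.

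**Theorem 1.** *Let Assumption 4 hold, let $l\in\{1,2\}$ and fix a target. There is $\tau_0>0$, depending only on the target and the constants in the assumptions, such that for every fixed $\tau\le\tau_0$,*

$$\operatorname{Err}(\psi_{f,\tau})\le\begin{cases}C\varepsilon_n^{\,l}&\text{under Assumption 2},\\ C\exp(-cn^{\gamma/2})&\text{under Assumption 3},\end{cases}$$

*with $c,C>0$ independent of $n$. The local power is $\mathbb E\tilde f(Y+\Omega_n^{-1/2}h)+o(1)$.*

For the converse, let $P_d$ be the law of $n$ i.i.d. vectors with mean $(d/\sqrt n,0,\dots,0)^T$ and independent $\pm1$-valued coordinates. If $q<\infty$, or $\gamma_2\le2$, the coordinates may instead be normal with unit variance.

**Theorem 2.** *Let $M$ exceed a constant depending only on $r$ and on $q$ or $\gamma_2$. Let $\psi_n$ be any tests based on $g_1,\dots,g_n$. Suppose that $\mathbb E_{P_d}\psi_n\to\pi(d)$ for all $d$ near zero. Then $\pi$ is analytic near zero. If $\pi^{(l)}(0)\ne0$ for an integer $l\ge1$, there are $c,C>0$ such that, for all large $n$,*

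$$\operatorname{Err}(\psi_n)\ge\begin{cases}c\,\varepsilon_n^{\,l}&\text{under Assumption 2},\\ \exp(-Cn^{\gamma/2})&\text{under Assumption 3}.\end{cases}$$

*This remains true if $\mathcal P_n$ is restricted to stationary laws.*

**Corollary 1.** *Let $M$ be as in Theorem 2, let $l\in\{1,2\}$, and let $\omega_n\to\infty$ arbitrarily slowly. The following hold for all large $n$.*

1. *Under Assumption 2, every efficient sequence has error at least $c\,n^{-l(\nu/2-1)}$, and some efficient sequence has error at most $\omega_nn^{-l(\nu/2-1)}$.*
2. *Under Assumption 3, every efficient sequence has error at least $\exp(-Cn^{\gamma/2})$, and some efficient sequence has error at most $\exp(-n^{\gamma/2}/\omega_n)$.*

*The upper bounds are attained from the $K$ block means, for any $K$ satisfying Assumption 4.*

The table gives three cases, with rates understood as in Corollary 1.

| Data | One-sided | Two-sided |
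|---|---|---|
| Independent, tails $t^{-q}$, $q>2$ | $n^{1-q/2}$ | $n^{2-q}$ |
| Bounded, $\beta(j)\le Mj^{-a}$, $a>1$ | $n^{(1-a)/2}$ | $n^{1-a}$ |
| Gaussian tails, geometric mixing | $\exp(-n^{1/3})$ | $\exp(-n^{1/3})$ |

**Remark 2.** The lower bound concerns deviations from $\alpha$ in either direction, so it does not exclude conservative tests. The test (2) keeps a small probability of either decision even far from the usual critical value. The next theorem confines the randomization to the critical value, at the cost of a factor $n^\epsilon$.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold and let $\epsilon>0$. Let $\zeta$ be independent of the data, with a $C^\infty$ density of compact support in $(0,\infty)$, and suppose that an independent $\chi_r^2$ variable exceeds $\zeta$ with probability $\alpha$. There are $\delta>0$ and a correction $\Lambda(V)$, not depending on the unknown law, such that with $\tau=n^{-\delta}$,*

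$$\sup_{P\in\mathcal P_n}\bigl|P\{W(V)>\zeta+\Lambda(V)\}-\alpha\bigr|\le Cn^{2-\nu+\epsilon}.$$

*Under the null and under local alternatives, $\Lambda(V)\to0$ in probability, and $W(V)=2\ell_S(\theta_0)$ with probability tending to one.*

The variable $\zeta$ may be confined to an arbitrarily short interval around $\chi^2_{r,1-\alpha}$. Thus Theorem 3 is a Bartlett-type correction of the SSMEL to nearly the highest order that the assumptions permit. Our last result allows nuisance parameters.

**Corollary 2.** *Let the $x_i$ have a common mean $\mu$, let $x_i-\mu$ satisfy Assumption 2, and let Assumption 4 hold. Let $\theta=\Gamma(\mu)\in\mathbb R^r$, where $\Gamma$ and its derivatives of every order are bounded. Suppose that $\Omega_n=\operatorname{Var}\{n^{-1/2}\sum_iD\Gamma(\mu)x_i\}\ge I/M$. There are estimators $\hat\theta_k$, each computed from one block, such that Theorems 1 and 3 hold for $H_0:\theta=\theta_0$ with $U_k=m(\hat\theta_k-\theta_0)/\sqrt n$. Here the local alternatives are $\theta=\theta_0+h/\sqrt n$, and $W(U)$ replaces $2\ell_S(\theta_0)$.*

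## 4. Algorithm for distributed data

If each device holds whole blocks, the test (2) needs one round of communication.

1. The devices send the $K$ vectors $U_k$ to the central processor.
2. The processor clips them and computes $u$ and $S$.
3. For each $k$, or each pair with $|j-k|\ge2$, it updates $(u,S)$ for the deleted blocks and evaluates $G_l$.
4. It rejects with probability (2).

Each update involves a bounded number of blocks. The two-sided test therefore transmits $Kr$ numbers, and uses $O(K^2r^3)$ arithmetic operations and $O(K^2)$ evaluations of $v_2$ at the centre.

## 5. Conclusion

Under the stated tail and mixing conditions, compression to block means loses neither local power nor the optimal order of level accuracy. In the polynomial case, the optimal two-sided error is the square of the optimal one-sided error.

The results concern rates. The constants are not numerical, and the tuning depends on the class of laws. We have not treated growing dimension, the case $\gamma\ge1$, or the statistic with fewer than $r$ degrees of freedom in overidentified models. It would also be useful to know whether the factor $\omega_n$ in Corollary 1 can be removed.

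## Appendix A. Proofs

The constants $c,C$ do not depend on $n$ or on the law in $\mathcal P_n$, and $n$ is taken large. Lemmas 1–3 are stated under the null and Assumption 4.

We repeatedly use the following consequence of the definition of $\beta$, obtained by induction on $N$.

**(F)** If $N$ groups of consecutive observations are separated by gaps of at least $j$ observations, their joint law is within $(N-1)\beta(j)$ in total variation of the product of their laws.

Assumption 4 gives

$$K^3\beta(m)\le M\varepsilon_n^2\quad\text{or}\quad K^3\beta(m)\le C\exp(-cn^{\gamma/2}) \tag{3}$$

under Assumption 2 or 3, respectively.

**Lemma 1.** *(a) Under Assumption 2, for all $N\ge1$ and $t>0$,*

$$\mathbb P(|U_k|>t)\le C_N\{(Kt^2)^{-N}+K^{-1}\varepsilon_nt^{-\nu}\}. \tag{4}$$

*Under Assumption 3,*

$$\mathbb P(|U_k|>t)\le Cn\exp\{-c(t\sqrt n)^\gamma\}+C\exp(-cKt^2). \tag{5}$$

*(b) For some $\sigma\in(2,3]$, $\mathbb E|U_k|^\sigma\le CK^{-\sigma/2}$.*

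*(c) $|\Omega_n|\le C$, $\mathbb ES(U)-\Omega_n\to0$ and $\mathbb ES_0(U)-\Omega_n\to0$.*

**Proof.** Suppose that Assumption 2 holds. The covariance inequality of Rio (2017, Theorem 1.1) gives $|\operatorname{Cov}(g_i,g_{i+j})|\le C\beta(j)^{1-2/q}$. This is dominated by a fixed summable sequence, because $\nu>2$ is equivalent to $a(1-2/q)>1$. At most $\min(n,Kj)$ pairs at lag $j$ lie in different blocks. Both differences in (c) are therefore bounded by $C\sum_j\min(1,j/m)\beta(j)^{1-2/q}\to0$.

We next use Rio (2017, Theorem 6.2). Consider $m$ centred real variables whose absolute values have tail quantile functions at most $Q$. Let $s^2$ be the sum of the absolute values of all their covariances. Let $J$ be the generalized inverse of their strong mixing coefficients, and $H$ that of $JQ$. Then their sum $T$ satisfies, for $x>0$ and $R\ge1$,

$$\mathbb P(|T|\ge4x)\le4\Bigl(1+\frac{x^2}{Rs^2}\Bigr)^{-R/2}+\frac{4m}x\int_0^{H(x/R)}Q(z)\,dz .$$

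Here $s^2\le Cm$, $Q(z)\le Cz^{-1/q}$ and $J(z)\le Cz^{-1/a}$. Applying the inequality to each coordinate with $R=2N$ gives

$$\mathbb P\Bigl(\Bigl|\sum_{i\in I_k}g_i\Bigr|>x\Bigr)\le C_N\{(m/x^2)^N+mx^{-\nu}\}. \tag{6}$$

Taking $x=t\sqrt n$ gives (4). Also $\mathbb P(\sqrt K|U_k|>y)\le Cy^{-\nu}$ for $y\ge1$, which gives (b).

Assumption 3 implies Assumption 2 for any finite $a,q$ with a larger $M$, so (b) and (c) hold in that case too. Under Assumption 3, Theorem 1 of Merlevède, Peligrad and Rio (2011) bounds the left side of (6) by $Cm\exp(-cx^\gamma)+C\exp(-cx^2/m)$. This gives (5). ∎

For the clipped array, define

$$\mathcal E=\{|S-\Omega_n|+|S_0-\Omega_n|\le1/(2M)\}.$$

**Lemma 2.** *(a) Let Assumption 2 hold and let $K^{-1/4}\le\tau\le1$. Then $\sum_k|\mathbb EV_k|\le C\varepsilon_n\tau^{1-\nu}$. For each $A>0$ there is $\tau_0>0$ such that, if $\tau\le\tau_0$,*

$$\mathbb P(\mathcal E^c)\le C\{n^{-A}+K\beta(m)\}.$$

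*If $\varepsilon_n\tau^{1-\nu}\le1$, the same bound holds for $\mathbb P(|u|>\log n)$.*

*(b) Under Assumption 3 with $\tau$ fixed, $\sum_k|\mathbb EV_k|+\mathbb P(\mathcal E^c)\le C\exp(-cn^{\gamma/2})$.*

*(c) For $\tau=1$, both $S-\Omega_n$ and $S_0-\Omega_n$ tend to zero in probability.*

**Proof.** We have

$$|\mathbb EV_k|\le|\mathbb EU_k|+\mathbb E|U_k|1\{|U_k|>\tau\},$$

and $\mathbb EU_k=0$. Integrating (4) and summing over $k$ gives the bound $C\{K\tau(K\tau^2)^{-N}+\varepsilon_n\tau^{1-\nu}\}$. Since $K\tau^2\ge n^{\kappa/2}$, the first term is negligible for large $N$. Under Assumption 3, use (5) at $t=\tau$ and the Cauchy–Schwarz inequality. This proves the bounds on the means.

By Lemma 1(b),

$$\sum_k\mathbb E|U_k-V_k|^2\le C(K\tau^2)^{1-\sigma/2}\to0.$$

So Lemma 1(c) also holds for the clipped array.

Each entry of $S$ or $S_0$ consists of at most three sums $\sum_k\xi_k$, where $\xi_k$ is a product of two coordinates of $(V_k,V_{k+1})$. Split each sum according to $k$ modulo 3. By (F), the terms of each part may be treated as independent at a cost $K\beta(m)$ in probability. For $\lambda>0$,

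$$\mathbb Ee^{\pm\lambda(\xi-\mathbb E\xi)}\le\exp\bigl(\lambda^2\,\mathbb E\xi^2e^{\lambda|\xi|}\bigr).$$

Put $D_\lambda=\sum_k\mathbb E|V_k|^4e^{\lambda|V_k|^2}$. Markov's inequality gives

$$\mathbb P(|S-\mathbb ES|+|S_0-\mathbb ES_0|>x)\le C\exp(-c\lambda x+2\lambda^2D_\lambda)+CK\beta(m). \tag{7}$$

Lemma 1(b) gives $D_\lambda\le Ce^{\lambda\tau^2}K^{1-\sigma/2}$. Letting $n\to\infty$ and then $\lambda\to\infty$ in (7) proves (c).

For (a), take $x=1/(4M)$ and $\lambda=A'\log n$ with $cA'x\ge A$. If $A'\tau_0^2<\kappa(\sigma/2-1)$, then $\lambda^2D_\lambda\to0$, which bounds $\mathbb P(\mathcal E^c)$. To bound $|u|$, repeat the argument with $\xi_k$ a coordinate of $V_k$ and $\lambda$ a large constant, using $|\mathbb Eu|\le C$ and $\sum_k\mathbb E|V_k|^2\le C$.

For (b), take $\lambda=c_0n^{\gamma/2}$ with $c_0$ small. For $t\le1$ we have both $\lambda t^2\le c_0Kt^2$ and $\lambda t^2\le c_0(t\sqrt n)^\gamma$. By (5),

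$$\begin{aligned}\mathbb E|V_k|^4e^{\lambda|V_k|^2}&\le CK^{-2}+\int_{K^{-1/2}}^1(4t^3+2\lambda t^5)e^{\lambda t^2}\,\mathbb P(|U_k|>t)\,dt\\&\le CK^{-2}+Cn^2e^{-cm^{\gamma/2}}\le CK^{-2},\end{aligned}$$

uniformly in small $c_0$. Hence $\lambda^2D_\lambda\le Cc_0\lambda$, and (7) with $x=1/(4M)$ gives the claim when $c_0$ is small enough. ∎

**Lemma 3.** *Let $G$ be a function of the array with $|G|\le G_*$, vector-valued if $l=1$ and matrix-valued if $l=2$. If a test satisfies $|\psi-\alpha-\mathcal D^lG|\le e$ on an event $\mathcal F$, then*

$$|\mathbb E\psi-\alpha|\le e+C(1+G_*)\Bigl\{\Bigl(\sum_k|\mathbb EV_k|\Bigr)^l+K^l\beta(m)+K^l\,\mathbb P(\mathcal F^c)\Bigr\}.$$

**Proof.** The summand $V_j^TG(V^{(j,k)})V_k$ depends on at most five groups of observations. These are block $j$, block $k$, and the undeleted blocks before, between and after them. Any two groups are separated by a whole deleted block.

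Under the product of the laws of these groups, the three factors are independent. By (F), the summand therefore has expectation at most $G_*\{|\mathbb EV_j||\mathbb EV_k|+8\beta(m)\}$ in absolute value. The case $l=1$ is the same with three groups. Sum these bounds, and use $|\mathcal D^lG|\le G_*K^l$ on $\mathcal F^c$. ∎

**Lemma 4.** *Fix a target and $B\ge1$. There is $\tau_1>0$ such that every array with $\max_k|V_k|\le\tau_1$ and $I/B\le S,S_0\le BI$ satisfies*

$$\bigl|\alpha+\mathcal D^lG_l-\tilde f(S^{-1/2}u)\bigr|\le C\rho,\qquad\rho=\sum_k|V_k|^3 .$$

*All matrices $S$ occurring in $\mathcal D^lG_l$ lie in $\mathcal K=\{S:I/(2B)\le S\le2BI\}$.*

**Proof.** We first bound the derivatives of $G=G_l$. Since the target has mean $\alpha$,

$$v(x)=-\tfrac12\int_0^1\{f(xz)-\alpha\}z^{r/2-1}e^{x(1-z)/2}dz,$$

so $v$ is smooth at zero. For large $x$, $v(x)$ is a constant multiple of

$$x^{-1}\int_0^\infty(1+z/x)^{r/2-1}e^{-z/2}dz.$$

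Hence the $i$th derivatives of $v$ and $v_2$ are $O\{(1+x)^{-1-i}\}$. In each tail, $v_1$ is a multiple of Mills' ratio, so its $i$th derivative is $O\{(1+|t|)^{-1-i}\}$. It follows that on $\mathbb R^r\times\mathcal K$, all derivatives of $G$ of order at most three are $O\{(1+|u|)^{-l}\}$.

Put $y=(u,S)$, $Z_k=V_{k-1}+V_k+V_{k+1}$ and $b_k=\max_{|j-k|\le2}|V_j|$. Then

$$\sum_kb_k^3\le5\rho,\qquad\sum_kb_k^2\le C,\qquad\sum_kV_kZ_k^T=S.$$

Passing to $V^{(k)}$ replaces $y$ by $y-\Delta_k$, where $\Delta_k=(Z_k,E_k)$ and $|E_k|\le Cb_k^2$. For small $\tau_1$, all arguments below stay in $\mathbb R^r\times\mathcal K$. Taylor's formula gives

$$A_k:=G(y-\Delta_k)-G(y)=-\partial_uG(y)[Z_k]+O\{b_k^2(1+|u|)^{-l}\}.$$

For $l=1$ this yields $\mathcal DG=uG+\sum_kV_kA_k=\mathcal AG+O(\rho)$.

For $l=2$, a double deletion replaces $y$ by $y-\Delta_j-\Delta_k$ whenever $|j-k|\ge4$. When $|j-k|\le3$, the value of $G$ at this point and its value at the true argument are both $G(y)+O(b_j+b_k)$. The pairs with $|j-k|\le1$ are absent from $\mathcal D^2G$, so

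$$\mathcal D^2G=\sum_{j,k}V_j^TG(y-\Delta_j-\Delta_k)V_k-\operatorname{tr}(GS)+O(\rho).$$

The mixed second difference of $G$ is

$$\int_0^1\!\!\int_0^1D^2G(y-z\Delta_j-z'\Delta_k)[\Delta_j,\Delta_k]\,dz\,dz'.$$

Therefore

$$G(y-\Delta_j-\Delta_k)=G(y)+A_j+A_k+\partial_u^2G(y)[Z_j,Z_k]+O\{b_jb_k(b_j+b_k)\}.$$

After summation, the remainders in $A_j$ and $A_k$ contribute $O\{\rho|u|(1+|u|)^{-2}\}$. The last remainder contributes $O(\sum_j b_j^3\sum_k b_k^2)$. Summing over repeated coordinate indices, we obtain

$$\mathcal D^2G=u^TGu-\operatorname{tr}(GS)-2u_tS_{ss'}\partial_{s'}G_{st}+S_{ss'}S_{tt'}\partial_{s'}\partial_{t'}G_{st}+O(\rho).$$

The right side is $\mathcal A^2G+O(\rho)$. Now apply (1). ∎

**Lemma 5.** *Under local alternatives, $\sum_k|U_k|^3$, $S(U)-\Omega_n$ and $S_0(U)-\Omega_n$ tend to zero in probability, and $\Omega_n^{-1/2}\{u(U)-h\}$ converges in law to $Y$.*

**Proof.** First let $h=0$ and $\tau=1$. Since $\sum_k\mathbb E|U_k|^\sigma\to0$, the first claim holds, and $U=V$ with probability tending to one. Lemma 2(c) gives the next two claims. Also, $S$ is bounded in $L^{\sigma/2}$, so $\mathbb E|S-\Omega_n|\to0$.

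Project on a fixed direction, so that all quantities are scalar, and let $\varphi(t)=\mathbb Ee^{itu}$. With $Z_k$ as in Lemma 4, uniformly for bounded $t$,

$$\varphi'(t)=i\sum_k\mathbb E\,V_ke^{it(u-Z_k)}-t\,\mathbb E\,Se^{itu}+O\Bigl(\sum_k\mathbb E|V_k|^3\Bigr).$$

The first sum tends to zero by (F), Lemma 2 and (3). Thus $\varphi'(t)=-t\Omega_n\varphi(t)+o(1)$, and $\varphi(t)=e^{-\Omega_nt^2/2}+o(1)$.

A local alternative adds $h/K$ to each $U_k$. This adds $h$ to $u$ and changes $S$ and $S_0$ by $O_p(K^{-1/2})$. The sum $\sum_k|U_k|^3$ still tends to zero. ∎

**Proof of Theorem 1.** On $\mathcal E$, Lemma 4 applies with a fixed $B$, and $\rho\le\tau\operatorname{tr}S_0\le C\tau$. Choose $\tau_0$ so small that the error in Lemma 4 is at most $\eta$. Under Assumption 2, also require that Lemma 2(a) holds with $A=\nu$.

Then $\alpha+\mathcal D^lG_l\in[0,1]$ on $\mathcal E$. On this event we therefore have, exactly,

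$$\psi_{f,\tau}=\alpha+\mathcal D^l\bigl(G_l\,1\{S\in\mathcal K\}\bigr).$$

The function in parentheses is bounded. Lemma 3 with $e=0$, together with Lemma 2 and (3), gives both error bounds.

Under local alternatives, Lemma 5 shows that $V=U$ with probability tending to one. By Lemmas 4 and 5, $\psi_{f,\tau}-\tilde f(S^{-1/2}u)\to0$ in probability. Lemma 5 and bounded convergence give the power. ∎

**Proof of Theorem 2.** The likelihood ratio of $P_d$ to $P_0$ is an entire function of $d$. Its $L^1(P_0)$ norm is at most $e^{|d|^2/2}$ for complex $d$. For signs, this follows from the second moment $(1+|d|^2/n)^n$, and for normal variables the norm is $e^{(\operatorname{Im}d)^2/2}$.

Thus the power function of any test is entire, and its derivatives of each order are bounded on $|d|\le1$ by universal constants. By Vitali's theorem, $\pi$ is analytic and all derivatives of $\mathbb E_{P_d}\psi_n$ converge locally uniformly.

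*Construction.* Fix $b\ge1$, to be chosen later. We define a burst height $H$, a length $L$ and an intensity $t_0$.

- Under Assumption 2, let $z_n=n^{-1/\{2(1/a+1/q)\}}$. If $a<\infty$, take $H=z_n^{-1/q}$ and $L=\lceil bz_n^{-1/a}\rceil$. If $a=\infty$, take $H=b\sqrt n$ and $L=1$. Let $t_0=c_1nz_n/L$, with $c_1$ small. Then $t_0\asymp\varepsilon_n$.
- Under Assumption 3, take $H=n^{\gamma/(2\gamma_2)}$, $L=\lceil bn^{\gamma/(2\gamma_1)}\rceil$ and $t_0=\exp(-C_1n^{\gamma/2})$, with $C_1$ large.

In all cases $HL/\sqrt n\to b$, $L=O(\sqrt n)$ and $t_0\to0$.

Let $n'=n+L-1$. For $0\le t\le t_0$, let $(N_i)_{i\in\mathbb Z}$ be i.i.d. Bernoulli variables with mean $t/n'$. Put

$$B_i=H\max_{0\le j<L}N_{i-j},\qquad d(t)=\sqrt n\,\mathbb EB_i=\sqrt nH\{1-(1-t/n')^L\}.$$

Take $(\xi_i)\sim P_{-d(t)}$ independent of $(N_i)$, and set

$$g_i=\xi_i+(B_i,0,\dots,0)^T.$$

This sequence is stationary and centred, and $\Omega_n\ge I/2$.

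*Membership in $\mathcal P_n$.* The past and the future at lag $j$ share fewer than $L$ of the variables $N_i$, and none if $j\ge L$. Replacing the shared variables by independent copies in the future shows that

$$\beta(j)\le2(Lt/n)\,1\{j<L\}.$$

Also,

$$\mathbb P(|g_i|>x)\le\mathbb P(|\xi_i|>x/2)+(Lt/n)\,1\{x<2H\}.$$

For large $M$, the first term is at most half the permitted tail bound.

Under Assumption 2, a small $c_1$ makes $2Lt_0/n$ at most $(2H)^{-q}$ when $q<\infty$, and at most $L^{-a}$ when $a<\infty$. If $q=\infty$, the sequence is bounded by $\sqrt r+1$. If $a=\infty$, it is independent. Under Assumption 3, a large $C_1$ makes $2t_0$ at most both $\exp\{-(2H)^{\gamma_2}\}$ and $\exp(-L^{\gamma_1})$. Hence the law belongs to $\mathcal P_n$ for every $t\le t_0$.

*The rejection probability.* Let $p_j(t)$ be the probability that exactly $j$ of $N_{2-L},\dots,N_n$ equal one. Given this event, their positions have a law that does not depend on $t$. The rejection probability is therefore

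$$R(t)=\sum_jp_j(t)\,\pi_{n,j}(-d(t)),$$

where each $\pi_{n,j}$ is the power function of a test, and $\pi_{n,0}(d)=\mathbb E_{P_d}\psi_n$.

Differentiating the binomial probabilities gives $\sum_j|p_j^{(i)}(t)|\le2^i$. Uniformly on $[0,t_0]$, we have $p_0(t)\to1$, $d(t)\to0$, $d'(t)\to b$, and $d^{(i)}(t)\to0$ for $i\ge2$. Leibniz' rule now gives

$$\sup_{0\le t\le t_0}\bigl|R^{(l)}(t)-(-b)^l\pi^{(l)}(0)\bigr|\le C_lb^{l-1}+o(1),$$

where $C_l$ depends only on $l$. Choose $b$ so large that $|R^{(l)}|\ge1$ on $[0,t_0]$ for all large $n$.

By the mean value theorem, the $l$th difference of $R$ at zero with step $t_0/l$ has absolute value at least $(t_0/l)^l$. It is also at most $2^l\operatorname{Err}(\psi_n)$. Hence $\operatorname{Err}(\psi_n)\ge\{t_0/(2l)\}^l$. ∎

**Proof of Corollary 1.** The laws $P_d$ are local alternatives with $\Omega_n\to I$. The limiting power of an efficient test has $\pi'(0)>0$ when $l=1$. When $l=2$, the Poisson mixture formula for the noncentral chi-square law gives

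$$\pi''(0)=\mathbb P(\chi^2_{r+2}>\chi^2_{r,1-\alpha})-\alpha>0.$$

Theorem 2 gives the lower bounds.

For the upper bounds, take $f_j=\eta_j\alpha+(1-\eta_j)F_j$ with $\eta_j\downarrow0$. Here $F_j$ increases smoothly from 0 to 1 on a shrinking interval around the critical value, positioned so that $\mathbb E\tilde f_j(Y)=\alpha$. Then $\mathbb E\tilde f_j(Y+d)$ converges to the efficient power, locally uniformly in $d$.

Choose $\tau_j$ by Theorem 1. For each fixed $j$, the test $\psi_{f_j,\tau_j}$ satisfies the required error bound for all large $n$. Letting $j=j(n)\to\infty$ slowly enough preserves this bound and gives an efficient sequence. ∎

**Proof of Theorem 3.** Choose $0<\delta\le\kappa/4$ so small that $\varepsilon_n\tau^{-\nu}\to0$ and $2\delta(\nu-1)<\epsilon$. Let $F$ be the distribution function of $\zeta$. Given the data, the test rejects with probability $F(W-\Lambda)$. We construct $\Lambda$ and $G$ so that this probability is very close to $\alpha+\mathcal D^2G$.

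*Step 1: terms and weights.* Let $\mathcal R(B)$ be the set of arrays with

$$\max_k|V_k|\le\tau,\qquad|u|\le B\log n,\qquad I/B\le S,S_0\le BI.$$

For large $n$, a deletion maps $\mathcal R(B)$ into $\mathcal R(2B)$.

A *cluster sum* of degree $d\ge3$ is the sum over $k\in\mathbb Z$ of a product of $d$ specified coordinates of $V_{k+e_1},\dots,V_{k+e_d}$, with fixed offsets $e_i$. Its *weight* is $d-2$. By the Cauchy–Schwarz inequality, it is $O(\tau^{d-2})$ on $\mathcal R(B)$.

A *term of weight $w$* is an expression $\phi(u,S,S_0)\Pi$, where $\Pi$ is a product of cluster sums of total weight $w$. The function $\phi$ is smooth, and each of its derivatives grows at most polynomially in $u$, locally uniformly in the positive definite matrices $S,S_0$. Such a term is $O\{\tau^w(\log n)^C\}$ on $\mathcal R(B)$.

A function *has an expansion* if there are finite sums $H_w$ of terms of weight $w$, not depending on $n$, with the following property. For every $A$ and $B$, the function equals $H_0+\dots+H_w+O(n^{-A})$ on $\mathcal R(B)$ when $w$ is large enough.

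*Step 2: $W$ has an expansion.* For complex $z$, consider

$$2\lambda^Tu+2z^{-2}\sum_k\{\log(1+z\lambda^TV_k)-z\lambda^TV_k\}.$$

Its critical points in $\lambda$ solve

$$\lambda=S_0^{-1}\Bigl\{u+z\sum_k\frac{V_k(\lambda^TV_k)^2}{1+z\lambda^TV_k}\Bigr\}.$$

For $|z|\le c/(\tau\log n)$, the right side is a contraction of the complex ball $|\lambda|\le C\log n$. The critical value at the fixed point is therefore analytic in $z$ and is $O(\log^2n)$. At $z=1$ it equals $W$, by concavity.

In the power series of the objective, a cluster sum of degree $d$ carries the factor $z^{d-2}$. So the coefficient of $z^w$ in the critical value is a finite sum of terms of weight $w$. Cauchy's estimates give the expansion, whose leading term is $Q=u^TS_0^{-1}u$.

*Step 3: the action of $\mathcal D$.* We claim that if $\phi\Pi$ has weight $w$, then $\mathcal D(\phi\Pi)$ has an expansion consisting of $(\mathcal A\phi)\Pi$ and terms of higher weight.

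Deletion at $k$ changes $u$ by $-Z_k$. It changes $S$, $S_0$ and each cluster sum by a homogeneous polynomial of the same degree in the blocks near $k$. Expand $\Pi$ exactly and $\phi$ by Taylor's formula, multiply by $V_k$, and sum over $k$. A Taylor remainder of order $N$ contributes $O\{K\tau^N(\log n)^C\}$.

Consider one resulting monomial. Suppose that $j$ factors of $\Pi$, of degrees $d_1,\dots,d_j$, have been replaced by their increments, and that the expansion of $\phi$ has supplied degree $e$. The cases $j=0$, $e\in\{0,1\}$ together give $(\mathcal A\phi)\Pi$, since $\sum_kV_kZ_k^T=S$. In every other case, summation over $k$ produces cluster sums of degree $1+e+\sum_id_i\ge3$. The total weight is then

$$w-\sum_i(d_i-2)+\Bigl(e+\sum_id_i-1\Bigr)=w+2j+e-1>w.$$

This proves the claim.

A remainder $O(n^{-A})$ becomes $O(n^{1-A})$ under $\mathcal D$, so the claim may be applied twice. Hence $\mathcal D^2(\phi\Pi)$ has an expansion consisting of $(\mathcal A^2\phi)\Pi$ and terms of higher weight.

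*Step 4: solving the Gaussian equation.* Suppose that $\phi$, as a function of $u$, is orthogonal to $1$ and $u$ under $N(0,S)$. Suppressing the matrix arguments, put

$$G_\phi(u)=\int_0^1(1-z)\,\mathbb E\,\nabla_u^2\phi\bigl(zu+\sqrt{1-z^2}\,S^{1/2}Y\bigr)\,dz .$$

This function has the smoothness and growth required in Step 1.

On the Hermite component of degree $j\ge2$, the operator $\mathcal A^2\nabla_u^2$ multiplies by $j(j-1)$. The integral multiplies the Hessian of this component by

$$\int_0^1(1-z)z^{j-2}dz=\frac1{j(j-1)}.$$

Hence $\mathcal A^2G_\phi=\phi$.

*Step 5: induction on the weight.* Define $\Lambda_0(S,S_0)$ by $\mathbb EF(Q-\Lambda_0)=\alpha$, where $u\sim N(0,S)$. As a function of $\Lambda_0$, the left side decreases from 1 to 0, with nonzero derivative wherever it equals $\alpha$. So $\Lambda_0$ is well defined and smooth, and $\Lambda_0(S,S)=0$.

The function $\phi=F(Q-\Lambda_0)-\alpha$ is centred and even in $u$. Start with $\Lambda=\Lambda_0$ and $G=G_\phi$. By Steps 2–4 and Taylor's formula for $F$, the function

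$$F(W-\Lambda)-\alpha-\mathcal D^2G \tag{8}$$

has an expansion with no term of weight zero.

Suppose that the expansion of (8) has no term of weight below $w\ge1$, and let $\phi\Pi$ be one of its terms of weight $w$. Adding $(e_0+e_1^Tu)\Pi$ to $\Lambda$ changes this term to $\phi^*\Pi$, where

$$\phi^*=\phi-F'(Q-\Lambda_0)(e_0+e_1^Tu),$$

and otherwise affects only higher weights.

Under $N(0,S)$, the Gram matrix of $(1,u)$ weighted by $F'(Q-\Lambda_0)$ is positive definite. We can therefore choose $e_0,e_1$, smooth in $(S,S_0)$, so that $\phi^*$ is orthogonal to $1$ and $u$. Adding $G_{\phi^*}\Pi$ to $G$ then removes the term. Doing this for each of the finitely many terms of weight $w$ completes the induction step.

Stop at a weight $w$ with $\delta(w+1)>\nu$. Then (8) is $O(n^{-\nu})$ on every $\mathcal R(B)$. Set $\Lambda=0$ when $S$ or $S_0$ is not positive definite.

*Step 6: conclusion.* Choose $B$ so that $V\in\mathcal R(B)$ on $\mathcal F=\mathcal E\cap\{|u|\le\log n\}$. Multiplying $G$ by the indicator of $\mathcal R(4B)$ leaves $\mathcal D^2G$ unchanged on $\mathcal F$ and makes $G_*\le(\log n)^C$. Lemmas 2(a) and 3, together with (3), bound the level error by

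$$C(\log n)^C\varepsilon_n^2\,\tau^{2-2\nu}\le Cn^{2-\nu+\epsilon}.$$

By (4), $\mathbb P(\max_k|U_k|>\tau/2)\to0$ under the null. Since $h/K=o(\tau)$, we have $V=U$ with probability tending to one under local alternatives as well. Lemma 5 then gives $\Lambda_0\to0$ in probability. The other terms of $\Lambda$ are $O_p\{\tau(\log n)^C\}$. ∎

**Proof of Corollary 2.** Under Assumption 2, the proofs of Theorems 1 and 3 use only the following properties of the $U_k$:

- $U_k$ is a function of block $k$;
- the conclusions of Lemma 1 hold;
- $\sum_k|\mathbb EU_k|\le C\varepsilon_n$ under the null;
- a local alternative adds $h/K$ to each $U_k$.

The first and last will hold by construction, so we verify the other two.

Fix an integer $J\ge2\nu$ and split each block into $2(J+1)$ equal consecutive parts. Let $z_0$ be the mean of one part. Let $z_1,\dots,z_J$ be the means of the other parts of the same parity, in cyclic order. With $\chi(x)=x1\{|x|\le1\}$, form

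$$\sum_{j=0}^J\frac1{j!}D^j\Gamma(z_0)[\chi(z_1-z_0),\dots,\chi(z_j-z_0)]. \tag{9}$$

Let $\hat\theta_k$ be the average of (9) over all choices of the first part.

Let $\Delta$ be the largest distance between $\mu$ and the mean of a part, and let $\bar x_k$ be the block mean. Taylor's formula and the boundedness of (9) give

$$|\hat\theta_k-\theta|\le C\Delta,\qquad|\hat\theta_k-\theta-D\Gamma(\mu)(\bar x_k-\mu)|\le C\min(\Delta,\Delta^2).$$

By (6), applied to the parts,

$$\mathbb P(\Delta>x)\le C_N\{(mx^2)^{-N}+m^{1-\nu}x^{-\nu}\}. \tag{10}$$

This gives Lemma 1(a) and (b). The differences between the $U_k$ and their linear parts have total second moment at most

$$Cm\max_k\mathbb E\min(\Delta^2,\Delta^4)\le Cm^{1-\sigma/2}\to0.$$

So Lemma 1(c) follows from the same statement for the linear parts.

For the bias, (F) lets us treat $z_0,\dots,z_J$ as independent at a cost $O(m^{-a})$. This is $O(m^{1-\nu})$, because $\nu\le a+1$. By (10), the event $|z_0-\mu|>1/2$ has probability $O(m^{1-\nu})$. On its complement, (10) also gives

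$$\mathbb E\{\chi(z_i-z_0)\mid z_0\}=\mu-z_0+O(m^{1-\nu}).$$

Up to $O(m^{1-\nu})$, the conditional mean of (9) is thus the Taylor polynomial of $\Gamma$ at $z_0$, evaluated at $\mu$. By (10), the expected Taylor remainder is

$$O\{\mathbb E\min(\Delta,1)^{J+1}\}=O(m^{1-\nu}).$$

Since $m\ge\sqrt n$, we conclude that $\sum_k|\mathbb EU_k|\le C\sqrt n\,m^{1-\nu}\le C\varepsilon_n$. ∎
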